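# Square Root Laws for Replicable and Adaptive Learning via the Weighted Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is $\rho$-replicable, in the sense of Impagliazzo et al. (2022), if two runs with a shared random seed and independent samples agree with probability at least $1-\rho$. For several specific problems, this requirement is known to square the dependence of the sample size on the dimension and to multiply it by $\rho^{-2}$. Whether this always happens has been unclear, even for realizable learning of a finite class.

We prove that it happens for every distribution-free learning problem with bounded loss, up to a fixed slack in accuracy. An m-out-of-n bootstrap with chi-squared weights lets us run a $\rho$-replicable algorithm designed for $m$ samples on a dataset of a different size $n$. The result is accurate once $n\gtrsim\rho\sqrt m+1$, and it is $O((\rho\sqrt m+1)/\sqrt n)$-replicable. We then show that the same quantity governs data reuse. If $R$ is the replicable sample complexity at constant $\rho$, solving $k\ge R$ adaptively chosen instances of a nontrivial agnostic problem takes $\Theta(\sqrt{kR})$ samples. None of these bounds loses a logarithm in $m$, $k$, $\rho$ or the size of the problem. As an application, the worst-case sample complexity of replicable realizable learning of a finite class $\mathcal H$ is $\Theta(\log^2|\mathcal H|/(\varepsilon\rho^2))$.

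## 1 Introduction

Replicability was introduced by Impagliazzo et al. (2022) to formalize the demand that an analysis, repeated on new data, should return the same result. Many learning problems now have replicable algorithms, and these typically pay in two ways: (i) the sample size grows quadratically in the usual complexity parameter, and (ii) it grows quadratically in $1/\rho$. The lower bounds that justify these costs use the structure of particular problems, such as a family of biased coins.

A different demand arises in adaptive data analysis (Dwork et al., 2015; Hardt and Ullman, 2014). There, one sample must serve for $k$ analyses, each chosen after seeing the earlier answers.

Fix a learning problem. Let $N$ be its ordinary sample complexity, $R(\rho)$ its $\rho$-replicable sample complexity, and $N(k)$ the number of samples needed for $k$ adaptively chosen instances. Write $R=R(1/5)$. Suppressing the slack in accuracy and excluding trivial problems, we show that
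$$
N\lesssim\sqrt R,\qquad R(\rho)\asymp R/\rho^2,\qquad N(k)\asymp\sqrt{kR}\quad(k\ge R).
$$

The main tool is resampling. Given $n$ observations, we weight them by squared Gaussians and examine how a replicable algorithm behaves on $m$ draws from the weighted sample. The important regime is $m\gg n$, in which a replicable algorithm is compressed to a much smaller sample. Our contributions are the following.

- **A rescaling theorem.** Theorem 1 moves a replicable algorithm from one sample size to another, in either direction. It implies that $\rho^2R(\rho)$ is essentially independent of $\rho$, and that replicability at least squares the sample complexity (Corollary 1).
- **The cost of adaptivity in terms of replicability.** Theorem 2 gives $N(k)\lesssim\sqrt{kR}$ for all $k$, with a matching lower bound for $k\ge R$.
- **Tight bounds for PAC learning.** Every class of large VC dimension $d$ needs $\Omega(d^2/(\alpha^2\rho^2))$ samples for replicable agnostic learning with excess error $\alpha$. In the realizable case it needs $\Omega(d^2/(\varepsilon\rho^2))$ for error $\varepsilon$. Finite classes attain both rates with $\log|\mathcal H|$ in place of $d$ (Corollaries 2 and 3).

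Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the theorems with proof sketches, Section 5 gives applications, and Section 6 discusses limitations. Complete proofs are in the appendices.

## 2 Background and Related Research

Impagliazzo et al. (2022) showed that constant replicability can be amplified at a cost of $\tilde O(\rho^{-2})$, and that this cost is essentially necessary for testing a coin. Bun et al. (2023) and Kalavasis et al. (2023) related replicability to differential privacy and total variation stability. Bun et al. also gave an $\tilde O(\log^2|\mathcal H|/(\alpha^2\rho^2))$ learner for finite classes and an agnostic lower bound that is nearly quadratic in the VC dimension. For realizable learning, the strongest lower bound we know of is due to Larsen et al. (2026), with dependence close to $(\log|\mathcal H|)^{3/2}$. Banihashem et al. (2026) study the joint cost of several replicable tasks.

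The closest predecessor of Theorem 1 is the equivalence of Hopkins et al. (2024) between replicable mean estimation and tilings of Euclidean space with small surface area. We also pass through a notion of surface area. Ours is defined on the space of all distributions and needs no parametric model.

In adaptive data analysis, the $\sqrt k$ rate for statistical queries is due to Dwork et al. (2015), Bassily et al. (2016) and Steinke and Ullman (2015). Gribelyuk et al. (2026) obtained the optimal dependence on accuracy for those queries, up to logarithms. Feldman and Steinke (2018) developed a leave-one-out analysis, and Blanc (2023) treated subsampled queries with few possible outputs. For a general replicable problem, the reuse argument of Impagliazzo et al. gives $\tilde O(k^2R)$ samples. Converting to differential privacy and composing gives $\tilde O(\sqrt k\,R)$.

Several ingredients of our proofs are borrowed. The resampling scheme combines the Bayesian bootstrap (Rubin, 1981) with a resample size different from $n$ (Bickel et al., 1997). Thresholding a smoothed indicator to control surface area appears in Neeman (2014). We use the Gaussian rotation of Maurey and Pisier (Pisier, 1986) and a paired sample as in Steinke and Zakynthinou (2020). Our adaptive adversary follows the trace-and-remove scheme, with one-time pads, of Hardt and Ullman (2014) and Steinke and Ullman (2015). Obtaining a tracing attack from the minimax theorem goes back to Bun et al. (2018).

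**Open question.** We address two questions. **(i)** Are the quadratic costs of replicability unavoidable for every bounded-loss learning problem, and in particular for realizable PAC learning? **(ii)** Does the replicable sample complexity of a problem determine the cost of solving it many times adaptively?

## 3 Problem Statement

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $D\varphi=\mathbb E_{z\sim D}\varphi(z)$ and $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$. The Hellinger distance is defined by $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. It contracts under maps, $H^2$ is jointly convex, and
$$
\|p-q\|_1\le2H(p,q),\qquad H(p^{\otimes m},q^{\otimes m})\le\sqrt m\,H(p,q).\tag{3.1}
$$

**Learning problems.** A problem consists of finite sets $\mathcal Z,\mathcal Y,\mathcal W$, a function $\psi:\mathcal Z\times\mathcal Y\times\mathcal W\to[-1,1]$, and a set $\mathcal D$ of distributions on $\mathcal Z$. The error of an output $y$ is
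$$
\operatorname{err}(D,y)=\max_{w\in\mathcal W}\mathbb E_{z\sim D}\,\psi(z,y,w).\tag{3.2}
$$
In particular, $|\operatorname{err}(D,y)-\operatorname{err}(D',y)|\le\|D-D'\|_1$. We assume that $\mathcal D$ is *closed under reweighting*: if $D\in\mathcal D$ and $\operatorname{supp}D'\subseteq\operatorname{supp}D$, then $D'\in\mathcal D$. The problem is *agnostic* if $\mathcal D$ contains all distributions.

Excess risk for a loss $\ell\in[0,1]$ corresponds to $\psi=\ell(y,z)-\ell(w,z)$. Realizable classification, bounded mean estimation, and distribution learning in total variation also fit the definition.

**Remark.** No constant depends on the sizes of $\mathcal Z,\mathcal Y,\mathcal W$. Our lower bounds therefore apply to infinite problems through their finite subproblems.

**Accuracy and replicability.** An algorithm $A(S;r)$ receives a sample $S\sim D^{\otimes n}$ and an independent seed $r$. It is *$\alpha$-accurate* if, for every $D\in\mathcal D$, its error exceeds $\alpha$ with probability at most $1/10$. It is *$\rho$-replicable* if
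$$
\mathbb P\big(A(S;r)\ne A(S';r)\big)\le\rho
$$
for every $D\in\mathcal D$, where $S,S'$ are independent samples. Let $N_\alpha$ be the least $n\ge1$ admitting an $\alpha$-accurate algorithm. Let $R_\alpha(\rho)$ be the least $n\ge1$ admitting one that is also $\rho$-replicable, and put $R_\alpha=R_\alpha(1/5)$.

We use *correlated sampling* (Broder, 1997; Holenstein, 2007). A single seed can generate a draw $Y_q\sim q$ for every distribution $q$ on $\mathcal Y$ so that $\mathbb P(Y_q\ne Y_{q'})\le\|q-q'\|_1$.

**Adaptive instances.** A mechanism holds $n$ samples from an unknown distribution $P$ on a finite set $\mathcal X$. In round $t=1,\dots,k$, an analyst submits a map $f_t:\mathcal X\to\mathcal Z$ whose image distribution $f_t(P)$ lies in $\mathcal D$. The mechanism returns $y_t$. As is standard, the analyst may know $P$ and sees all earlier answers. Let $N_\alpha(k)$ be the least $n\ge1$ such that, for every $\mathcal X$, some mechanism guarantees
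$$
\mathbb P\big(\operatorname{err}(f_t(P),y_t)\le\alpha\ \text{ for all }t\le k\big)\ge9/10
$$
against every $P$ and every analyst.

### 3.1 Goals

Allowing the accuracy to change by a slack $\gamma\in(0,1]$, we seek three results that hold for all problems.

1. **Dependence on $\rho$.** Determine $R_\alpha(\rho)$ from its value at a single $\rho$.
2. **A general lower bound.** Bound $R_\alpha(\rho)$ from below using only the ordinary sample complexity.
3. **Adaptive reuse.** Express $N_\alpha(k)$ through $R_\alpha$.

## 4 Theoretical Results

The first two goals follow from one reduction.

**Theorem 1.** *Suppose that an $m$-sample algorithm is $\rho$-replicable and, for every $D\in\mathcal D$, has error greater than $\alpha$ with probability at most $\beta$, where $\beta+\rho\le1/3$. For $\gamma\in(0,1]$, put*
$$
\Pi=C_0\big(\rho\sqrt m+1/\gamma\big),
$$
*where $C_0$ is a large universal constant. For every $n\ge\Pi/\gamma$, there is an $n$-sample algorithm that is $(\alpha+\gamma)$-accurate and $(\Pi/\sqrt n)$-replicable.*

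**Sketch of proof.**

**Step I.** For a fixed seed, the probability of each output is $\sqrt m$-Lipschitz in the Hellinger distance. Apply a soft threshold to this probability. Only an $O(\rho)$ fraction of seeds lie in the transition zone. This gives a map from distributions to random accurate outputs whose total slope is $O(\rho\sqrt m+1/\gamma)$.

**Step II.** Evaluate that map at the empirical distribution with weights proportional to $g_i^2$, where $g$ is a standard Gaussian vector.

**Step III.** In the analysis, pair each observation with an independent copy, and let the sign of $g_i$ choose which one is used. The weight vanishes exactly when the sign changes, so the output law is a continuous function of $g$. The vectors $g$ and $-g$ represent two runs on independent samples.

**Step IV.** Rotating $g$ to $-g$ bounds the probability of disagreement. Gaussian integration by parts bounds the generalization error.

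**Corollary 1.** *Let $\rho,\rho'\in(0,1/5]$ and $\gamma\in(0,1]$. Then*
$$
\rho'^2R_{\alpha+\gamma}(\rho')\le C\big(\rho^2R_\alpha(\rho)+\gamma^{-2}\big).\tag{4.1}
$$
*If $N_{\alpha+\gamma}\ge C\gamma^{-2}$, then also*
$$
R_\alpha(\rho)\ge c\,\frac{\gamma^2N_{\alpha+\gamma}^2}{\rho^2}.\tag{4.2}
$$

For $\rho'<\rho$, inequality (4.1) is amplification without logarithmic factors. For $\rho'>\rho$, it is a converse: any lower bound at constant replicability, once it exceeds $C\gamma^{-2}$, automatically gains the factor $\rho^{-2}$. Section 5 shows that agnostic PAC learning attains (4.2) with $\gamma=\alpha$, including its dependence on accuracy.

### 4.1 Role of the Structural Assumptions

Closure under reweighting cannot be dropped. Consider parities on $\{0,1\}^d$, with the promise that the input is uniform. Gaussian elimination recovers the target with probability at least $1-\rho/2$ from $O(d+\log(1/\rho))$ samples, so it is $\rho$-replicable. On the other hand, Parseval's identity shows that a hypothesis has error at most $1/4$ for at most four parities. Since at least $2^{d-n}$ parities remain consistent with $n$ samples, $N_{1/4}\ge d-2$. Thus (4.2) fails.

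Nor can (3.2) be weakened to Lipschitz continuity in total variation. Estimating the distance from a distribution on $d$ points to the uniform distribution takes $\Theta(d/\log d)$ samples at any small constant accuracy (Valiant and Valiant, 2011). Randomly rounding a more accurate estimate makes it $1/5$-replicable at a constant factor in cost.

### 4.2 Extension to Adaptive Data Analysis

Call a problem *nontrivial at level $\alpha$* if there are $D_0,D_1\in\mathcal D$ such that no output has error at most $\alpha$ for both.

**Theorem 2.** *Let $\gamma\in(0,1]$, $\Lambda=\log(2/\gamma)$ and $k\ge1$.*

*(a) Every problem satisfies*
$$
N_{\alpha+\gamma}(k)\le C\gamma^{-1}\sqrt{k\,(R_\alpha+\gamma^{-2})}.
$$

*(b) Suppose that the problem is agnostic, and let $n=N_\alpha(k)$. Then either $k\le C\Lambda n$, or*
$$
R_{\alpha+\gamma}\le C\big(\Lambda n^2/k+\gamma^{-2}\big).
$$
*If the problem is also nontrivial at level $\alpha+\gamma$, then*
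$$
N_\alpha(k)\ge c\min\Big\{k/\Lambda,\ \gamma\sqrt{kR_{\alpha+\gamma}/\Lambda}\Big\}.
$$

**Sketch of proof.** For (a), draw the bootstrap weights once and apply the map of Step I in every round. Fisher information about $g$ adds over rounds, so the law of the transcript has total slope of order $\sqrt{kR_\alpha}$. The generalization argument of Theorem 1 then applies to the whole transcript.

For (b), a minimax argument extracts from the mechanism an algorithm whose output reveals only $O(\Lambda/k)$, in squared Hellinger distance, about one input. A Hardy-type inequality shows that the weighted bootstrap turns this into leave-one-out stability. The bootstrapped algorithm is therefore $O(\sqrt{\Lambda n/k})$-replicable. Theorem 1 rescales it to about $\Lambda n^2/k$ samples.

## 5 Applications

**Lower bounds for every VC class.** Inequality (4.2) turns the classical PAC lower bounds into replicable ones. The following bounds allow improper learners. In the realizable case, replicability is demanded only on realizable distributions.

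**Corollary 2.** *There are universal constants $d_0,\alpha_0>0$ such that the following holds for every class of VC dimension $d\ge d_0$, every $\alpha,\varepsilon\in(0,\alpha_0]$ and every $\rho\le1/5$. A $\rho$-replicable agnostic learner with excess error $\alpha$ needs $\Omega(d^2/(\alpha^2\rho^2))$ samples. A $\rho$-replicable realizable learner with error $\varepsilon$ needs $\Omega(d^2/(\varepsilon\rho^2))$ samples.*

**Finite classes.** The weighted bootstrap also gives matching algorithms.

**Corollary 3.** *Every finite class with $|\mathcal H|\ge2$ has proper $\rho$-replicable learners using*
$$
O\Big(\frac{\log^2|\mathcal H|}{\alpha^2\rho^2}\Big)\ \text{ samples (agnostic)},\qquad
O\Big(\frac{\log^2|\mathcal H|}{\varepsilon\rho^2}\Big)\ \text{ samples (realizable)}.
$$

The class of all labelings of $d$ points has $\log_2|\mathcal H|=d$, so both rates are optimal up to a constant in the worst case. In particular, the correct exponent of $\log|\mathcal H|$ for realizable learning is $2$.

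## 6 Conclusion

The replicable sample complexity $R$ at constant $\rho$ controls three features of a bounded-loss learning problem. **(i)** Ordinary learning needs only about $\sqrt R$ samples. **(ii)** Replicability at level $\rho$ needs about $R/\rho^2$. **(iii)** For agnostic problems, $k\ge R$ adaptive instances need about $\sqrt{kR}$.

**Limitations and outlook.** The general results allow a slack $\gamma$ in accuracy and fix the confidence level. The reductions are not claimed to be computationally efficient. Theorem 2 leaves a gap when $k<R$, and its dependence on $\gamma$ is not always optimal: for statistical queries, Gribelyuk et al. (2026) improve on part (a). Its lower bound uses a domain of size exponential in $k$. Finding the exact dependence on accuracy for general adaptive problems is a natural next step.

## Appendix A. Proof of Theorem 1

For $F:\mathcal D\to\mathbb R$, define the Hellinger slope
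$$
|\nabla F|(D)=\limsup_{D'\to D}\frac{|F(D')-F(D)|}{H(D,D')},
$$
with value $0$ at isolated points. Slopes of Lipschitz functions obey the usual sum, product and chain rules as inequalities. We use two lemmas, which are proved after the theorem.

**Lemma 1.** *Under the hypothesis of Theorem 1, there are distributions $q(\cdot\mid D)$ on $\mathcal Y$, for $D\in\mathcal D$, supported on $\{y:\operatorname{err}(D,y)\le\alpha+\gamma/2\}$. Each $\sqrt{q(y\mid\cdot)}$ is Lipschitz in $H$, and at every $D$,*
$$
\sum_y|\nabla q(y\mid\cdot)|\le C\big(\rho\sqrt m+1/\gamma\big),\qquad
\sum_y\big|\nabla\sqrt{q(y\mid\cdot)}\big|^2\le C\big(m+\gamma^{-2}\big).
$$

Let $P$ be a distribution on a finite set. Let $x_i^+,x_i^-$, $i\le n$, be independent draws from $P$, and let $g$ be an independent standard Gaussian vector in $\mathbb R^n$. Define
$$
P_g=\sum_{i=1}^n\theta_i\,\delta_{x_i^{\operatorname{sign}(g_i)}},\qquad\theta_i=\frac{g_i^2}{\|g\|^2}.
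$$
The weights have the Dirichlet$(1/2,\dots,1/2)$ law. The pair $(P_g,P_{-g})$ is distributed as the weighted empirical distributions of two independent samples with shared weights.

The positive and negative parts of $g/\|g\|$ form the square root of a distribution on the $2n$ slots. Splitting a vector into these parts is $1$-Lipschitz. Since $H$ contracts under maps,
$$
H(P_g,P_{g'})\le\Big\|\frac g{\|g\|}-\frac{g'}{\|g'\|}\Big\|.\tag{A.1}
$$
Hence, if $F$ is Lipschitz in $H$, then $g\mapsto F(P_g)$ is locally Lipschitz away from $0$. Almost everywhere, its gradient has norm at most $|\nabla F|(P_g)/\|g\|$.

**Lemma 2.** *Let $n\ge3$. Let $Q$ map distributions supported in $\operatorname{supp}P$ to distributions on a finite set $\mathcal T$. Suppose that, for every realization of the $x_i^\pm$, the functions $Q_\tau(g)=Q(\tau\mid P_g)$ are locally Lipschitz away from $0$ and satisfy $\sum_\tau\|\nabla Q_\tau(g)\|\le V/\|g\|$ almost everywhere. Then*
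$$
\mathbb E\,\|Q(\cdot\mid P_g)-Q(\cdot\mid P_{-g})\|_1\le5V/\sqrt n.\tag{A.2}
$$
*Moreover, for any fixed functions $\varphi_\tau$ with values in $[-1,1]$,*
$$
\mathbb E\sum_\tau Q(\tau\mid P_g)\,(P\varphi_\tau-P_g\varphi_\tau)\le7V/n.\tag{A.3}
$$

**Proof of the theorem.** Given $z_1,\dots,z_n$, the new algorithm draws $\theta$ from its seed. It outputs a draw from $q(\cdot\mid\sum_i\theta_i\delta_{z_i})$ by correlated sampling.

Fix $D\in\mathcal D$ and take $P=D$. Every $P_g$ lies in $\mathcal D$, by closure under reweighting. Lemma 1 and (A.1) show that Lemma 2 applies with $Q=q$ and $V=C(\rho\sqrt m+1/\gamma)$. By (A.2), two runs disagree with probability at most $5V/\sqrt n$.

For accuracy, let $w_y$ attain the maximum defining $\operatorname{err}(D,y)$, and set
$$
\varphi_y=\psi(\cdot,y,w_y)\,\mathbf 1\{\operatorname{err}(D,y)>\alpha+\gamma\}.
$$
Every possible output $y$ satisfies $P_g\psi(\cdot,y,w_y)\le\operatorname{err}(P_g,y)\le\alpha+\gamma/2$. Therefore
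$$
P\varphi_y-P_g\varphi_y\ge\tfrac\gamma2\,\mathbf 1\{\operatorname{err}(D,y)>\alpha+\gamma\}.
$$
By (A.3), the failure probability is at most $14V/(\gamma n)$. Taking $C_0$ large proves the theorem. ∎

### A.1 Proof of Lemma 1

Since $\mathcal Z$ and $\mathcal Y$ are finite, we may assume that the seed takes finitely many values. Put $p_r(y\mid D)=\mathbb P_{S\sim D^{\otimes m}}(A(S;r)=y)$. By (3.1),
$$
|p_r(y\mid D)-p_r(y\mid D')|\le\sqrt m\,H(D,D').\tag{A.4}
$$
This is the only place where the sample size $m$ enters. Define
$$
G_{r,y}(D)=\operatorname{clip}\big(10p_r(y\mid D)-5\big)\cdot\operatorname{clip}\Big(\frac{\alpha+\gamma/2-\operatorname{err}(D,y)}{\gamma/2}\Big),
$$
and set $u_y=\mathbb E_rG_{r,y}^2$, $U=\sum_yu_y$ and $q(y\mid\cdot)=u_y/U$. The second factor of $G_{r,y}$ gives the support condition.

**The normalizer.** Call $y$ good if $\operatorname{err}(D,y)\le\alpha$. The probability that two runs agree on a good output is
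$$
\mathbb E_r\sum_{y\text{ good}}p_r(y\mid D)^2\ge1-\beta-\rho\ge\tfrac23.
$$
The inner sum is at most $3/5$ unless some good $y$ has $p_r(y\mid D)\ge3/5$. Such a $y$ therefore exists with probability at least $1/6$, and it has $G_{r,y}=1$. Thus $U\ge1/6$.

**The slopes.** By (A.4) and the Lipschitz property of the error,
$$
|\nabla G_{r,y}|\le10\sqrt m\,\mathbf 1\{\tfrac12\le p_r(y\mid D)\le\tfrac35\}+\tfrac4\gamma\,\mathbf 1\{p_r(y\mid D)\ge\tfrac12\}.
$$
For each $r$, at most two outputs contribute. If the first indicator is nonzero for some $y$, then $\max_yp_r(y\mid D)\le3/5$. Two runs with that seed then disagree with probability at least $2/5$, so such seeds have total probability at most $5\rho/2$. It follows that
$$
\mathbb E_r\sum_y|\nabla G_{r,y}|\le50\rho\sqrt m+8/\gamma,\qquad
\mathbb E_r\sum_y|\nabla G_{r,y}|^2\le C(m+\gamma^{-2}).
$$
The first claim follows from $|\nabla u_y|\le2\mathbb E_r|\nabla G_{r,y}|$ and $\sum_y|\nabla(u_y/U)|\le2U^{-1}\sum_y|\nabla u_y|$.

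For the second, put $v_y=\sqrt{u_y}$. The triangle inequality in $L^2(r)$ shows that $v_y$ is Lipschitz and that $|\nabla v_y|^2\le\mathbb E_r|\nabla G_{r,y}|^2$. Since $\sqrt q=v/\|v\|$ and $\|v\|^2=U$,
$$
\sum_y\big|\nabla\sqrt{q(y\mid\cdot)}\big|^2\le\frac4U\sum_y|\nabla v_y|^2\le C(m+\gamma^{-2}).\qquad∎
$$

### A.2 Proof of Lemma 2

We use $\mathbb E\|g\|^{-1}\le(n-2)^{-1/2}\le\sqrt{3/n}$.

**Proof of (A.2).** Fix the $x_i^\pm$. Let $g'$ be an independent copy of $g$, and put $g_t=g\cos t+g'\sin t$ for $t\in[0,\pi]$. This path runs from $g$ to $-g$ and almost surely avoids $0$. For each $t$, the vectors $g_t$ and $\dot g_t$ are independent standard Gaussians. Hence
$$
\mathbb E|Q_\tau(g)-Q_\tau(-g)|\le\int_0^\pi\mathbb E|\langle\nabla Q_\tau(g_t),\dot g_t\rangle|\,dt=\sqrt{2\pi}\,\mathbb E\|\nabla Q_\tau(g)\|.
$$
Summing over $\tau$ gives at most $\sqrt{6\pi}\,V/\sqrt n\le5V/\sqrt n$.

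**Proof of (A.3).** Given $g$ and the selected points, the unselected points are independent draws from $P$. We may therefore replace $P\varphi_\tau$ by $P_{-g}\varphi_\tau$ in (A.3).

Now fix the $x_i^\pm$ and put $\Delta_{\tau,i}=\varphi_\tau(x_i^-)-\varphi_\tau(x_i^+)\in[-2,2]$. Then
$$
P_{-g}\varphi_\tau-P_g\varphi_\tau=\|g\|^{-2}\sum_i\Delta_{\tau,i}\,g_i|g_i|.
$$
Both this expression and $Q_\tau(g)$ depend only on $g/\|g\|$, which is independent of $\|g\|$. The quantity to be bounded is thus
$$
\frac1n\sum_{\tau,i}\Delta_{\tau,i}\,\mathbb E\big[g_i|g_i|\,Q_\tau(g)\big].\tag{A.5}
$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set
$$
\kappa(x)=\frac1{\phi(x)}\int_{|x|}^\infty t^2\phi(t)\,dt=|x|+\frac{1-\Phi(|x|)}{\phi(x)}\le|x|+\sqrt{\pi/2}.
$$
Since $(\kappa\phi)'(x)=-x|x|\phi(x)$, integration by parts gives $\mathbb E[g_i|g_i|Q_\tau]=\mathbb E[\kappa(g_i)\partial_iQ_\tau]$. This is justified because $Q_\tau$ is bounded, is locally Lipschitz on every line that misses $0$, and has gradient at most $V/\|g\|$. By Cauchy–Schwarz, (A.5) is at most
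$$
\frac2n\,\mathbb E\Big[\big(\|g\|+\sqrt{\pi n/2}\big)\frac V{\|g\|}\Big]\le\frac{2V}n\big(1+\sqrt{3\pi/2}\big)\le\frac{7V}n.\qquad∎
$$

## Appendix B. Proof of Theorem 2

### B.1 The upper bound

Apply Lemma 1 with $m=R_\alpha$, $\rho=1/5$ and $\beta=1/10$. Let $J=C(R_\alpha+\gamma^{-2})$ be its second bound. The mechanism draws the weights once, forms the weighted sample $P_g$, and answers $f_t$ with a fresh draw from $q(\cdot\mid f_t(P_g))$.

Fix the analyst's coins, so that $f_t$ is a function of $y_1,\dots,y_{t-1}$. The transcript $\tau=(y_1,\dots,y_k)$ has probability $Q_\tau(g)=B_k^2$, where
$$
B_t=b_1\cdots b_t,\qquad b_t=\sqrt{q(y_t\mid f_t(P_g))}.
$$
These finitely many functions of $g$ are locally Lipschitz away from $0$, so they are simultaneously differentiable almost everywhere. By (A.1) and contraction of $H$, we have $\sum_{y_t}\|\nabla b_t\|^2\le J/\|g\|^2$. Also $\sum_{y_t}b_t^2=1$, so $\sum_{y_t}b_t\nabla b_t=0$. Consequently,
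$$
\sum_{y_t}\|\nabla B_t\|^2=\|\nabla B_{t-1}\|^2+B_{t-1}^2\sum_{y_t}\|\nabla b_t\|^2.
$$
Induction gives $\sum_\tau\|\nabla B_k\|^2\le kJ/\|g\|^2$. By Cauchy–Schwarz, Lemma 2 applies with $V=2\sqrt{kJ}$.

If no answer in $\tau$ has population error above $\alpha+\gamma$, let $\varphi_\tau=0$. Otherwise, take the first such round $t$ and let $\varphi_\tau(x)=\psi(f_t(x),y_t,w)$, where $w$ attains $\operatorname{err}(f_t(P),y_t)$. Every answer has error at most $\alpha+\gamma/2$ on $f_t(P_g)$. Hence $P\varphi_\tau-P_g\varphi_\tau\ge\gamma/2$ whenever the mechanism fails. By (A.3), it fails with probability at most $28\sqrt{kJ}/(\gamma n)$, which proves (a). ∎

### B.2 The lower bound

For an $n$-sample algorithm, let $p_D$ be its output law under $D^{\otimes n}$. Let $p_D^z$ be its output law when a uniformly random input position is set to $z$. Its *leakage* is
$$
\sup_D\ \mathbb E_{z\sim D}H^2(p_D^z,p_D).
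$$
Put $\eta=\gamma/3$. We need two further lemmas.

**Lemma 3.** *If the problem is agnostic and $n=N_\alpha(k)$, there is an $n$-sample algorithm whose error exceeds $\alpha+\eta$ with probability at most $1/4$ for every $D$, and whose leakage is at most $h:=6(1+\log(80/\eta))/k$.*

For $z\in\mathcal Z^n$, write $D_\theta=\sum_i\theta_i\delta_{z_i}$ and $D_\theta^{-i}=\sum_{j\ne i}\theta_j\delta_{z_j}/(1-\theta_i)$.

**Lemma 4.** *Let $n\ge2$ and $\theta\sim\mathrm{Dirichlet}(1/2,\dots,1/2)$. If an $n$-sample algorithm has leakage at most $h$, then for every $z\in\mathcal Z^n$,*
$$
\sum_{i=1}^n\mathbb E\,H^2\big(p_{D_\theta},p_{D_\theta^{-i}}\big)\le Cnh.
$$

**Step I (padding).** Suppose that $k>C\Lambda n$ with $C$ large, so that $nh$ is below a small universal constant. Let $m=\max\{n,\lceil C_1\eta^{-2}\rceil\}$ with $C_1$ large. Regard the algorithm of Lemma 3 as an $m$-sample algorithm that ignores its extra inputs. This replaces $p_D^z$ by $\frac nmp_D^z+(1-\frac nm)p_D$. By convexity, the new leakage is at most $h'=nh/m$.

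Define a new algorithm on $S=(z_1,\dots,z_m)$. It draws $\theta$ from its seed and outputs $Y\sim p_{D_\theta}$ by correlated sampling. Write $H_i=H(p_{D_\theta},p_{D_\theta^{-i}})$. Lemma 4 gives $\sum_i\mathbb EH_i^2\le Cnh$.

**Step II (replicability).** The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ for a function $F$ of independent inputs, whenever $F_i$ does not depend on input $i$. Condition on $\theta$, apply it to $F=\sqrt{p_{D_\theta}(y)}$, and sum over $y$. For two independent samples, the expected squared Hellinger distance between the output laws is at most $2\sum_i\mathbb EH_i^2$. By (3.1), the new algorithm is $\rho$-replicable with
$$
\rho=C\sqrt{nh}\le1/24.
$$

**Step III (accuracy).** Let $S\sim D^{\otimes m}$. Set $\varphi_y=\psi(\cdot,y,w_y)$, where $w_y$ attains $\operatorname{err}(D,y)$. Put
$$
\Delta=D\varphi_Y-D_\theta\varphi_Y,\qquad K(y,D')=\operatorname{clip}\big((D\varphi_y-D'\varphi_y)/\eta\big).
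$$
Then
$$
\eta\,\mathbb P(\Delta>\eta)\le\mathbb E[\Delta K(Y,D_\theta)]=\sum_i\mathbb E\Big[\theta_i\sum_yp_{D_\theta}(y)\big(D\varphi_y-\varphi_y(z_i)\big)K(y,D_\theta)\Big].
$$
In the $i$th term, replace $K(y,D_\theta)$ by $K(y,D_\theta^{-i})$. This costs at most $4\mathbb E\theta_i^2/\eta$. Next replace $p_{D_\theta}$ by $p_{D_\theta^{-i}}$, at a cost of at most $4\mathbb E[\theta_iH_i]$. The remaining term has mean zero over $z_i$. Since $\sum_i\mathbb E\theta_i^2\le3/m$, Cauchy–Schwarz gives
$$
\mathbb P(\Delta>\eta)\le\frac{12}{\eta^2m}+\frac C\eta\sqrt{\frac{nh}m}\le\frac1{24}.
$$
We have $\operatorname{err}(D,Y)\le\operatorname{err}(D_\theta,Y)+\Delta$. Hence the error exceeds $\alpha+2\eta$ with probability at most $\beta=1/4+1/24$.

**Step IV (rescaling).** Since $\beta+\rho\le1/3$, Theorem 1 applies with slack $\eta$. Using it with sample size $\lceil25\Pi^2\rceil$ gives
$$
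R_{\alpha+\gamma}\le C(nh\,m+\gamma^{-2})\le C(n^2h+\gamma^{-2}).\tag{B.1}
$$
This is the first assertion of (b).

Finally, suppose that $D_0,D_1$ witness nontriviality. The algorithm of Lemma 3 must then satisfy $\|p_{D_0}-p_{D_1}\|_1\ge1$. Along $D_s=(1-s)D_0+sD_1$,
$$
\frac d{ds}p_{D_s}=n\,(\mathbb E_{z\sim D_1}-\mathbb E_{z\sim D_0})(p_{D_s}^z-p_{D_s}).
$$
Because $D_s\ge sD_1$ and $D_s\ge(1-s)D_0$, this derivative has $\ell_1$ norm at most $2n\sqrt h\,(s^{-1/2}+(1-s)^{-1/2})$. Integration gives $1\le8n\sqrt h$. So (B.1) implies $R_{\alpha+\gamma}\le C\gamma^{-2}\Lambda n^2/k$, which proves the second assertion. ∎

### B.3 Proof of Lemma 3

Suppose that no such algorithm exists. We construct an analyst that defeats the mechanism.

**A test for all algorithms.** A *test* is a pair $(D,e)$, where $e:\mathcal Z\times\mathcal Y\to[1/2,\infty)$ satisfies $\mathbb E_{z\sim D}e(z,y)=1$ for every $y$. For an $n$-sample algorithm $A$ with inputs $z_j\sim D$ and output $Y$, define
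$$
\Gamma(A;D,e)=\mathbb E\Big[\sum_{j=1}^n\Big(1-\frac1{e(z_j,Y)}\Big)+2nh\,\mathbf 1\{\operatorname{err}(D,Y)>\alpha+\eta\}\Big].
$$
Every $A$ has a test with $\Gamma>nh/2$. If $A$ fails with probability above $1/4$ on some $D$, take $e\equiv1$. Otherwise its leakage exceeds $h$ at some $D$. Put $L=p_D^z(y)/p_D(y)$, with $L=1$ if $p_D(y)=0$, and take $e=(1+L)/2$. Taking expectations under $D\otimes p_D$ and using $\mathbb EL=1$,
$$
\Gamma\ge n\,\mathbb E\frac{L(L-1)}{L+1}=\frac n2\,\mathbb E\frac{(L-1)^2}{L+1}\ge\frac n2\,\mathbb E(\sqrt L-1)^2>\frac{nh}2.
$$
The algorithms form a compact convex set on which $\Gamma$ is linear, so finitely many tests suffice. The minimax theorem then gives a finitely supported distribution $\pi$ on tests such that
$$
\mathbb E_{(D,e)\sim\pi}\Gamma(A;D,e)\ge nh/2\quad\text{for every }A.\tag{B.2}
$$

**The analyst.** Identify $\mathcal Z$ with a cyclic group, and let $\mathcal X=[M]\times\mathcal Z^k$ for a large $M$. Draw independent uniform pads $\xi_u\in\mathcal Z^k$ for the users $u\in[M]$, and let $P$ be uniform on the points $(u,\xi_u)$. The mechanism's guarantee holds for each choice of pads, and hence on average.

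Each user starts active, with wealth $1$. Round $t$ proceeds as follows.

1. Draw $(D_t,e_t)\sim\pi$ and independent $z_{u,t}\sim D_t$ for all $u$. Let $\tilde z_{u,t}=z_{u,t}$ for active users and $\tilde z_{u,t}=0$ for the others.
2. Put $c_{u,t}=\tilde z_{u,t}+\xi_{u,t}$ and submit $f_t(u,\zeta)=c_{u,t}-\zeta_t$.
3. On receiving $y_t$, multiply the wealth of each active user by $e_t(z_{u,t},y_t)$. Deactivate every user whose wealth is at least $80/\eta$.

Condition on the sample and on everything used before round $t$. For unsampled users, the $c_{u,t}$ are uniform and independent of $(D_t,e_t,(z_{u,t})_u)$. Thus $y_t$ is the output of a randomized algorithm, fixed independently of $(D_t,e_t)$, whose inputs are the $z_{u,t}$ of the distinct active sampled users. There are at most $n$ such users. Pad them to $n$ with ignored inputs. By Jensen's inequality, an ignored input contributes at most $0$ to $\Gamma$. Hence (B.2) gives
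$$
\mathbb E\sum_{u\text{ active, sampled}}\Big(1-\frac1{e_t(z_{u,t},y_t)}\Big)+2nh\,\mathbb P\big(\operatorname{err}(D_t,y_t)>\alpha+\eta\big)\ge\frac{nh}2.\tag{B.3}
$$

**The contradiction.** The wealth of an unsampled user is a nonnegative martingale with mean $1$. Such a user is therefore deactivated with probability at most $\eta/80$. The distribution $f_t(P)$ is the empirical distribution of the $\tilde z_{u,t}$. For $M$ large,
$$
\mathbb E\|f_t(P)-D_t\|_1\le\frac\eta{40}+\frac{2n}M+\sqrt{\frac{|\mathcal Z|}M}\le\frac\eta{20}.
$$
By Markov's inequality and the accuracy of the mechanism, the probability in (B.3) is at most $1/20+1/10=3/20$.

Next, $1-1/x\le\min\{1,\log x\}$ for $x>0$. Before its last active round, a user has wealth below $80/\eta$. Its total contribution to the first term of (B.3), over all rounds, is thus at most $1+\log(80/\eta)$. Summing (B.3) over $t$ yields
$$
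\frac{knh}2\le n\big(1+\log(80/\eta)\big)+\frac{3knh}{10}.
$$
This says that $kh\le5(1+\log(80/\eta))$, contradicting the definition of $h$. ∎

### B.4 Proof of Lemma 4

Fix $i$ and $y$. The weight $\theta_i$ has the Beta$(1/2,(n-1)/2)$ law and is independent of $D_\theta^{-i}$. Condition on the latter, and put
$$
s=-n\log(1-\theta_i),\qquad t=t(s)=n\theta_i\ge1-e^{-s}.
$$
The density of $s$ is proportional to $\omega(s)=t^{-1/2}e^{-\lambda s}$, where $\lambda=(n-1)/(2n)\in[1/4,1/2]$. Write
$$
p(s)=p_{D_\theta}(y),\qquad p^+(s)=p_{D_\theta}^{z_i}(y),\qquad u=\sqrt{p^+}-\sqrt p,\qquad v=\sqrt p-\sqrt{p(0)}.
$$
It suffices to prove
$$
\int_0^\infty v^2\omega\,ds\le C\mathcal E,\qquad\text{where }\ \mathcal E=\int_0^\infty t\,u^2\omega\,ds.\tag{B.4}
$$
Indeed, after averaging and summing over $y$ and $i$, this bounds the sum in the lemma by $Cn\,\mathbb E\sum_i\theta_iH^2(p_{D_\theta}^{z_i},p_{D_\theta})\le Cnh$.

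The number of times that index $i$ is resampled is binomial. Hence
$$
p=\sum_{j=0}^n\binom nj\theta_i^j(1-\theta_i)^{n-j}a_j
$$
for some $a_j\in[0,1]$. We may assume that some $a_j$ is positive, so that $p(s)>0$ for $s>0$. Differentiating the product measure gives $p'=p^+-p$. The function
$$
F(s)=e^sp(s)=\sum_j\binom nj(e^{s/n}-1)^ja_j
$$
is nondecreasing and convex, and $F'=e^sp^+$.

**Small weights.** Let $v_*^2=\sup_{s\le1/8}v(s)^2$. We claim that $v_*^2\le C\int_0^{1/4}\sqrt s\,u^2\,ds$. Since $t\omega\ge c\sqrt s$ on $[0,1/4]$, this implies $v_*^2\le C\mathcal E$.

*Case I: $p^+\le4p$ throughout $(0,1/8]$.* Then $|v'|=|u|(\sqrt{p^+}+\sqrt p)/(2\sqrt p)\le\frac32|u|$. Cauchy–Schwarz gives
$$
v_*^2\le\frac94\int_0^{1/8}s^{-1/2}\,ds\int_0^{1/8}\sqrt s\,u^2\,ds.
$$

*Case II: $F'(s_0)>4F(s_0)$ for some $s_0\in(0,1/8]$.* For every $s\in[1/8,1/4]$, convexity gives
$$
F(s)\le F(s_0)+(s-s_0)F'(s)\le F'(s)/2.
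$$
Thus $p^+(s)\ge2p(s)$, and so $u(s)^2\ge p(s)/6$. Since $F$ is nondecreasing, $v_*^2\le F(s)\le8u(s)^2$. Integrating over $[1/8,1/4]$ proves the claim.

**Large weights.** Let $\Omega(s)=\int_s^\infty\omega$. The bounds on $t$ and $\lambda$ give $\Omega(0)\le C$. Since $t$ is increasing,
$$
\Omega(s)\le\Omega(0)e^{-\lambda s}\le C\sqrt t\,\omega(s).
$$
Moreover, $(v^2)'=2uv+u^2v/\sqrt p\le2|uv|+u^2$. For $s\ge1/8$ we have $t\ge1/9$, so $\sqrt t\le3t$. Integration by parts on $[1/8,\infty)$ now gives
$$
\int_0^\infty v^2\omega\le\Omega(0)v_*^2+\int_{1/8}^\infty(2|uv|+u^2)\,\Omega\le C\mathcal E+C\Big(\mathcal E\int_0^\infty v^2\omega\Big)^{1/2}.
$$
The left side is finite because $v^2\le1$. Solving this inequality proves (B.4). ∎

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 1

We may assume that $m=R_\alpha(\rho)$ is finite. Apply Theorem 1 with $\beta=1/10$. Since $\Pi\ge1/\gamma$, the sample size $n=\lceil\Pi^2/\rho'^2\rceil$ is admissible, and it gives (4.1). The sample size $n=\lceil\Pi/\gamma\rceil$ gives
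$$
N_{\alpha+\gamma}\le2C_0\big(\rho\sqrt m/\gamma+\gamma^{-2}\big).\tag{C.1}
$$
If $N_{\alpha+\gamma}\ge4C_0\gamma^{-2}$, rearranging yields (4.2). ∎

### C.2 Proof of Corollary 2

Restrict the distributions and the learner's output to a shattered set $\{x_0,\dots,x_{d-1}\}$. This gives a finite problem and preserves accuracy and replicability.

For agnostic learning with small $\alpha$ and failure probability $1/10$, the classical lower bound is $N_{2\alpha}\ge cd/\alpha^2$ (Shalev-Shwartz and Ben-David, 2014, Section 28.2). Apply (4.2) with $\gamma=\alpha$ and $d\ge d_0$.

For realizable learning, let $A$ use $m$ samples, and assume $\varepsilon\le1/100$. Consider the auxiliary problem of learning an arbitrary labeling of $x_1,\dots,x_{d-1}$ in the realizable setting. For each distribution $D$ of that problem,
$$
\tilde D=(1-100\varepsilon)\,\delta_{(x_0,0)}+100\varepsilon\,D
$$
is realizable by the original class. Let $p_r(\cdot\mid D)$ be the law of the output of $A$ on $\tilde D^{\otimes m}$ with seed $r$, restricted to $x_1,\dots,x_{d-1}$. These laws are $\rho$-replicable and $(1/100)$-accurate for $D$.

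Since $H^2(\tilde D,\tilde D')=100\varepsilon H^2(D,D')$, inequality (A.4) holds with $100\varepsilon m$ in place of $m$. The proof of Theorem 1 uses $m$ only through (A.4). So (C.1), with $\alpha=\gamma=1/100$, gives
$$
N_{1/50}\le C(\rho\sqrt{\varepsilon m}+1)
$$
for the auxiliary problem. With uniform inputs and random labels, any algorithm using at most $(d-1)/2$ samples has expected error at least $1/4>1/50+1/10$. Hence $N_{1/50}>(d-1)/2$. For $d\ge d_0$, it follows that $m\ge cd^2/(\varepsilon\rho^2)$. ∎

### C.3 Proof of Corollary 3

Identify inputs that no hypothesis in $\mathcal H$ distinguishes, so that $\mathcal Z$ is finite. Take $\mathcal Y=\mathcal H$. For $a>0$ and $s=1+\lceil\log|\mathcal H|\rceil$, define
$$
b_y=\big(1-\operatorname{err}(D,y)/a\big)_+,\qquad U=\sum_yb_y^s,\qquad q(y\mid D)=b_y^s/U.
$$
Some hypothesis has excess error $0$, so $U\ge1$. Every possible output has error less than $a$. Hölder's inequality gives
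$$
\sum_yb_y^{s-1}\le|\mathcal H|^{1/s}U^{1-1/s}\le eU.
$$
If the slope of the error is at most $\sigma$ wherever the error is below $a$, it follows that
$$
\sum_y|\nabla q(y\mid\cdot)|\le V:=2es\sigma/a.
$$
Run the weighted bootstrap algorithm of Appendix A with this $q$. By (A.2), it is $\rho$-replicable for $n\ge25V^2/\rho^2$.

**Agnostic case.** Take $a=\alpha/2$ and $\sigma=2$, so that $V=O(\log|\mathcal H|/\alpha)$. As in the proof of Theorem 1, the excess error exceeds $\alpha$ with probability at most $14V/(\alpha n)$. The stated sample size makes this at most $1/10$.

**Realizable case.** Take $a=\varepsilon/100$. The error is the probability of an event, so its square root is $1$-Lipschitz in $H$. We may therefore take $\sigma=2\sqrt a$, which gives $V=O(\log|\mathcal H|/\sqrt\varepsilon)$.

For accuracy, fix a hypothesis with population error above $\varepsilon$, and let $I_i$ indicate a mistake on observation $i$. Then
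$$
\mathbb Ee^{-g_i^2I_i}\le1-\varepsilon(1-3^{-1/2})\le e^{-0.4\varepsilon},
$$
so $\mathbb P(\sum_ig_i^2I_i\le\varepsilon n/20)\le e^{-\varepsilon n/3}$. Chebyshev's inequality gives $\mathbb P(\|g\|^2\ge5n)\le1/24$ for $n\ge3$. Outside these events, the hypothesis has weighted error above $\varepsilon/100$ and cannot be output. The failure probability is thus at most $|\mathcal H|e^{-\varepsilon n/3}+1/24$, which is below $1/10$ at the stated sample size. ∎
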